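# An asymptotically exact linear product root count for shallow polynomial networks in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with a polynomial activation function can be trained by homotopy continuation, and every solution of the start system is then a weight initialization. Bézout's theorem gives only an upper bound on how many of these initializations succeed. We prove a matching lower bound for networks with $d$ inputs, one hidden layer of width $m$, one output and complex weights. The activation is any fixed polynomial of degree $r\ge3$, and there are as many generic samples as free parameters. For large $d$, the number of zero-loss solutions lies between $(1-e^{-cd})r^{m(d+1)}$ and $r^{m(d+1)}$. This holds up to a small constant multiple of the largest width at which the system is solvable. The same method applies to Veronese, Segre and Segre–Veronese varieties $X$ of fixed order at least three whose factors have large comparable dimensions. Their $m$-th secant varieties have degree $(1-o(1))(\deg X)^m/m!$ up to a constant fraction of the generic rank.

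**Highlights**

- A linear product root count is asymptotically exact for shallow polynomial networks with complex weights, in a range of widths of optimal order.
- In this range, almost every start solution leads to its own global minimizer.
- Asymptotic degrees of secant varieties are obtained for large balanced tensor formats, up to a constant fraction of the generic rank.

**Keywords:** weight initialization; linear product structure; homotopy continuation; polynomial neural networks; secant varieties

## 1. Introduction

The outcome of training depends on the initial weights, and it is rarely known which initial weights lead to a global minimizer. Chen, Hao and He [1] approach this question through numerical algebraic geometry. They replace ReLU by a polynomial, regard the training equations as a polynomial system, and derive an initialization from a linear product start system. Their count of solutions is based on Bézout's theorem, as is the earlier discussion in [2]. Homotopy theory [3] ensures that each isolated solution is reached from some start solution. It does not ensure that a given start solution reaches anything. Neurons can grow without bound while cancelling one another, and the paths on which this happens are lost. For deep linear networks, the usual root counts are known to be far too large [4, 5].

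Counting the successful paths is a classical problem in another form. The functions computed by a shallow network form a secant variety [6], and the number of solutions is governed by its degree. Much is known about the dimension and identifiability of secant varieties and polynomial networks [7, 8, 9], and much less about degrees. Formulas are available, for example, for matrices [10], for two summands [11, 12] and for ternary forms with few summands [13]. Lower bounds have been obtained from tangential projections [14] and from triangulations [15]. The Bézout bound for the $m$-th secant variety of $X$ is $(\deg X)^m/m!$, and it can be very poor. For $4\times4\times4$ tensors of border rank at most six it is about $3\cdot10^{16}$, while the numerically computed degree is $15456$ [16]. The loss in such a bound is an excess intersection number [17], which depends on singularities that are not understood when there are many summands. We know of no earlier asymptotic formula for tensors of order at least three when the dimensions grow together and $m$ has the order of the generic rank.

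The main contribution of this paper is to show that, for fixed order at least three and high dimension, the loss is exponentially small up to a constant fraction of the largest possible $m$. We do not describe the singularities. We write the degree as a Gaussian integral, switch on the interaction between a new neuron and the existing network, and bound the mass that escapes. The proof uses the Duistermaat–Heckman invariance principle [18], in its form for Kähler cones [19], and Latała's inequality for Gaussian chaoses [20].

## 2. Problem setup and polynomial activation functions

We consider the network
$$
f(x;\theta)=\sum_{j=1}^m a_j\,\sigma(w_j\cdot x+b_j)+b_0,\qquad x\in\mathbb C^d, \tag{1}
$$
with complex parameters $\theta$ and a polynomial $\sigma$ of degree $r\ge3$. Shifting the argument of $\sigma$ and multiplying it by a constant do not affect the counts below. We may therefore assume that $\sigma$ is monic and has no term of degree $r-1$. There are two cases, and each defines an exponent $\nu$.

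- **General activation:** $\sigma(z)=z^r+\gamma z^\nu+(\text{lower terms})$, with $\gamma\ne0$ and $1\le\nu\le r-2$. All $N=m(d+2)+1$ parameters are free.
- **Pure power:** $\sigma(z)=z^r+\text{const}$. The $a_j$ are redundant, so we fix $a_j=1$. There are $N=m(d+1)+1$ free parameters, and we put $\nu=r-1$.

The training equations are
$$
F_i(\theta):=f(x_i;\theta)-y_i=0,\qquad i=1,\dots,N. \tag{2}
$$
When they are solvable, their solutions are the global minimizers of $\sum_i|F_i(\theta)|^2$. A property holds for *generic* samples if it holds outside a proper algebraic subset. In particular, it then holds for almost all real samples.

The exponent $\nu$ limits the widths that can be considered.

**Theorem 2.1.** *For generic samples, (2) has no solution if $\sigma$ is a general activation and $m\ge\binom{d+\nu}{\nu}$, or if $\sigma$ is a pure power and $m(d+1)\ge\binom{d+r}{r}$. Thus solvability requires $m=O(d^\nu)$. The Legendre approximation of ReLU of even degree $r\ge4$, used in [1], is a general activation with $\nu=r-2$.*

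*Proof.* See Appendix A.1. ∎

## 3. Linear product structure and weight initialization

For a polynomial map $\Phi$ from $\mathbb C^N$ to a vector space $E$, let $\delta(\Phi)$ be the largest number of nonsingular solutions of $L\Phi(\theta)=v$, over all linear maps $L:E\to\mathbb C^N$ and all $v\in\mathbb C^N$. The maximum is attained for generic $(L,v)$. If $\Phi$ is generically finite, then
$$
\delta(\Phi)=(\text{size of a generic fiber of }\Phi)\cdot\deg\overline{\Phi(\mathbb C^N)}. \tag{3}
$$
Otherwise $\delta(\Phi)=0$.

Following [1], we write $\{\cdot\}$ for a linear span. We apply the product decomposition to each neuron separately:
$$
F_i\in\mathcal L:=\{b_0,1\}+\sum_{j=1}^m\{a_j\}\times\{w_j,b_j,1\}^r .
$$
A system of $N$ elements of $\mathcal L$ has at most $r^{m(d+1)}$ nonsingular solutions. For a pure power, this is Bézout's theorem after elimination of $b_0$. For a general activation it follows from (3), because $(a_j,w_j,b_j)\mapsto a_j(1,w_j,b_j)^{\otimes r}$ is birational onto a Veronese cone of degree $r^{d+1}$.

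Choose distinct numbers $\zeta_1,\dots,\zeta_r$ and put $g(z)=\prod_i(z-\zeta_i)$. Our start system $G(\theta)=0$ is
$$
a_j\,g(w_{jk})=0,\qquad a_j\,g(b_j)=0,\qquad a_j-1=0,\qquad b_0=0
$$
for $j\le m$ and $k\le d$. The equations $a_j-1=0$ are omitted for a pure power. This system lies in $\mathcal L^N$ and has exactly $r^{m(d+1)}$ solutions, all nonsingular. We use the homotopy
$$
H(\theta,t)=(1-t)F(\theta)+\omega\,t\,G(\theta)=0. \tag{4}
$$

By the coefficient-parameter theorem [3, Chapter 7], for all but finitely many $\omega$ on the unit circle, the start solutions extend to disjoint nonsingular paths for $t\in(0,1]$. Each nonsingular solution of (2) is the limit of exactly one of these paths.

> **Algorithm 1: linear product initialization and continuation**
>
> **Data:** $N$ samples and distinct numbers $\zeta_1,\dots,\zeta_r$.
>
> **Step 1 (Initialization).** Set $a_j=1$ and $b_0=0$. Draw all $w_{jk}$ and $b_j$ independently and uniformly from $\zeta_1,\dots,\zeta_r$.
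>
> **Step 2 (Continuation).** Draw $\omega$ uniformly from the unit circle and follow the path of (4) from $t=1$ to $t=0$.
>
> **Result:** the limit of the path, if it exists.

**Remark 3.1.** The $\zeta_i$ can be chosen to give the initial weights mean zero and any prescribed variance, including the one in [1]. Grouping the variables by layers, for a general activation, gives the two-homogeneous Bézout number $\binom{N}{m+1}r^{m(d+1)}$. Grouping them by neurons removes the binomial factor.

## 4. Theoretical analysis of the number of successful initializations

**Theorem 4.1 (Shallow networks).** *For every $r\ge3$ there are $c>0$ and $d_0$ with the following property. Let $\sigma$ have degree $r$, let $d\ge d_0$, and let $1\le m\le cd^\nu$. For generic samples, all complex solutions of (2) are nonsingular, and their number $S$ satisfies*
$$
(1-e^{-cd})\,r^{m(d+1)}\le S\le r^{m(d+1)} .
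$$
*Algorithm 1 reaches a solution with probability at least $1-e^{-cd}$. Conditionally on success, its result is uniformly distributed over all solutions.*

*Proof.* See Appendix A.4. ∎

For the next theorem, let $\mathbb X$ be the projective variety of tensors
$$
u_1^{\otimes r_1}\otimes\dots\otimes u_t^{\otimes r_t},\qquad u_i\in\mathbb C^{d_i}.
$$
Its degree is
$$
\deg\mathbb X=\Big(\sum_i(d_i-1)\Big)!\ \prod_i\frac{r_i^{\,d_i-1}}{(d_i-1)!}.
$$
Let $\operatorname{Sec}_m\mathbb X$ be the closure of the set of sums of $m$ such tensors.

**Theorem 4.2 (Secant varieties).** *Fix positive integers $r_1,\dots,r_t$ with $r=\sum r_i\ge3$, and fix $\Lambda\ge1$. There are $c>0$ and $d_0$ such that, if $d\ge d_0$, $d\le d_i\le\Lambda d$ for all $i$, and $1\le m\le cd^{\,r-1}$, then*
$$
(1-e^{-cd})\frac{(\deg\mathbb X)^m}{m!}\le\deg\operatorname{Sec}_m\mathbb X\le\frac{(\deg\mathbb X)^m}{m!}.
$$

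*Proof.* See Appendix A.5. ∎

Both ranges of $m$ have the optimal order. For Theorem 4.1 this is Theorem 2.1. For Theorem 4.2, the secant varieties fill the ambient space at a rank of order $d^{r-1}$.

Both theorems rest on an inequality for two arbitrary cones. By a *cone* we mean an irreducible closed algebraic subset of a Hermitian space $E$ that has positive dimension and is invariant under scalar multiplication. Its degree is that of its projectivization. A cone $Y$ carries the probability measure
$$
d\gamma_Y(p)=\frac{e^{-|p|^2}\,d\mathrm{vol}(p)}{\pi^{\dim Y}\deg Y}.
$$
Let $Y+Z$ be the closure of the image of the addition map on $Y\times Z$. Let $\mu$ be the size of a generic fiber of this map, with $\mu=0$ if that fiber is infinite. Define
$$
\rho(Y,Z)=\frac{\mu\,\deg(Y+Z)}{\deg Y\,\deg Z}.
$$

**Theorem 4.3 (Sum of two cones).** *Let $p\sim\gamma_Y$ and $q\sim\gamma_Z$ be independent. For every $h>0$,*
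$$
0\le1-\rho(Y,Z)\le15\,(\dim Y+\dim Z+2)\,e^{2h}\,\mathbb P\big(\operatorname{Re}\langle p,q\rangle<-h\big)^{1/2}. \tag{5}
$$

*Proof.* See Appendix A.2. ∎

**Remark 4.1.** It is enough to find one level $h$ at which the right side of (5) is small. Let $p$ be a network and $q$ a new neuron. For small $\kappa$ we will show that $|\langle p,q\rangle|\le C\kappa^{3/2}d$ outside an event of probability $Ce^{-\kappa d}$. Since $\kappa^{3/2}$ is much smaller than $\kappa$, this probability outweighs the factor $e^{2h}$. The exponent $3/2$ requires $r\ge3$.

## 5. Examples

### 5.1 Two neurons

For the Veronese cone $X=\{w^{\otimes r}:w\in\mathbb C^d\}$, the ratio $\rho(X,X)$ is classical. The base scheme of $w_1^{\otimes r}+w_2^{\otimes r}$ in $\mathbb P^{2d-1}$ consists of $r$ disjoint linear spaces of dimension $d-1$. By the excess intersection formula [11, §9.1], each absorbs the coefficient of $h^{d-1}$ in $(1+rh)^{2d-1}(1+h)^{-d}$. Hence
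$$
\rho(X,X)=1-r^{2-2d}\sum_{i=0}^{d-1}\binom{2d-1}{i}(r-1)^i .
$$

| | $d=2$ | $d=3$ | $d=5$ | $d=10$ |
|---|---|---|---|---|
| $r=2$ | 0 | 0 | 0 | 0 |
| $r=3$ | 0.222 | 0.370 | 0.565 | 0.806 |
| $r=4$ | 0.375 | 0.586 | 0.804 | 0.964 |

Thus the error $e^{-cd}$ in Theorem 4.2 has the correct form. The hypothesis $r\ge3$ is also needed in Theorem 4.1. A quadratic activation is a pure power, and the orthogonal group acting on the neurons preserves (1). For $m\ge2$, the generic square system (2) then has no solution.

### 5.2 Tensors and Legendre activations

For the quartic Legendre approximation of ReLU, Theorem 4.1 gives $(1-o(1))\,4^{m(d+1)}$ solutions for $m\le cd^2$. For $d\times d\times d$ tensors and $m\le cd^2$, Theorem 4.2 shows that the variety of tensors of border rank at most $m$ has degree
$$
\frac{1-o(1)}{m!}\left(\frac{(3d-3)!}{((d-1)!)^3}\right)^m .
$$
The choice $(r_1,r_2)=(1,2)$ gives the degree for bias-free quadratic networks whose numbers of inputs and outputs are comparable.

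## 6. Conclusion

For a fixed polynomial activation of degree at least three, and in high input dimension, almost every solution of the start system in Section 3 leads to a different global minimizer of a shallow network. This holds for generic square systems, in a range of widths of optimal order. The same argument gives asymptotic degrees of secant varieties.

The results concern complex weights and one hidden layer. They do not bound the cost of following a path, and the constants are not explicit. We do not know whether the formulas persist up to the largest nondefective width. Counting the real solutions and treating several hidden layers would need further ideas.

## Appendix

### A.1 Proof of Theorem 2.1

For a general activation, the substitution $(a_j,w_j,b_j)\mapsto(\lambda^{-r}a_j,\lambda w_j,\lambda b_j)$ changes $f$ only by a polynomial of degree at most $\nu$. So does a change of $b_0$. At a generic $\theta$ this gives $m+1$ independent tangent vectors whose images lie in a space of dimension $\binom{d+\nu}{\nu}$. For a pure power, the hypothesis says that $N$ exceeds the dimension of the space of polynomials of degree at most $r$. In both cases the map $\theta\mapsto f(\cdot\,;\theta)$ has rank less than $N$, so generic samples cannot be fitted.

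The Legendre approximation of ReLU is
$$
z/2+\sum_{2j\le r}\alpha_{2j}L_{2j}(z),
$$
where $\alpha_{2j}$ is nonzero with sign $(-1)^{j+1}$ for $j\ge1$ [1, Theorem 2.1]. For even $r\ge4$ there is no term of degree $r-1$. The coefficient of $z^{r-2}$ is negative in $L_r$ and positive in $L_{r-2}$. The two contributions to $z^{r-2}$ therefore have the same sign, and $\nu=r-2$. ∎

### A.2 Proof of Theorem 4.3

We use two classical facts about a cone $Y$ of dimension $n$ [21, Chapter 3]. All integrals are over its regular points.

**Volume.** The part of $Y$ in any ball of radius $R$ has volume at most $\deg Y\cdot\pi^nR^{2n}/n!$, with equality for balls centered at the origin. Consequently $\gamma_Y$ is a probability measure, and $|p|^2$ has the Gamma distribution with shape $n$. Integrating $e^{-|p-v|^2}$ also gives
$$
\mathbb E_Y\,e^{2\operatorname{Re}\langle p,v\rangle}\le e^{|v|^2}\qquad(v\in E). \tag{6}
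$$

**Integration by parts.** Integration over $Y$ is a closed current, by Lelong's theorem. Hence
$$
\int_Y\varphi\,\Delta\psi=-\int_Y\langle\nabla\varphi,\nabla\psi\rangle
$$
for restrictions of smooth functions on the ambient space when $\varphi$ has compact support. By the volume bound, this remains true when $\psi$ is a real polynomial and $\varphi$ and its gradient have Gaussian decay.

On $E\oplus E$ put $\xi=\operatorname{Re}\langle p,q\rangle$, and consider the Hermitian forms
$$
|(p,q)|_s^2=|p|^2+|q|^2+2s\xi,\qquad0\le s\le1.
$$
They are positive definite for $s<1$, and $|(p,q)|_1=|p+q|$. A subscript $s$ refers to the induced metric on $Y\times Z$.

Let $1\ge c_1\ge c_2\ge\dots\ge0$ be the cosines of the principal angles between the complex spaces $T_pY$ and $T_qZ$. Relative to the metric at $s=0$, the metric at $s$ has eigenvalues $1\pm sc_i$, and all its other eigenvalues equal $1$. Therefore
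$$
d\mathrm{vol}_s=J_s\,d\mathrm{vol}_0,\qquad J_s=\prod_i(1-s^2c_i^2).
$$
For $s<1$ it follows that
$$
J_s\,|\nabla_s\xi|_s^2\le\frac{1-s^2c_1^2}{1-sc_1}\,|\nabla_0\xi|_0^2\le2\big(|p|^2+|q|^2\big). \tag{7}
$$
The function $J_1$ is the real Jacobian of the addition map. For every measurable $\varphi\ge0$, a change of variables gives
$$
\int_{Y\times Z}\varphi(p+q)\,J_1\,d\mathrm{vol}_0=\mu\int_{Y+Z}\varphi\,d\mathrm{vol}. \tag{8}
$$
If $\mu=0$, then $J_1$ vanishes identically.

**Lemma A.1.** *Let $B$ be a positive definite Hermitian operator on $E$ such that $e^{i\tau B}$ preserves $Y$ and $Z$ for all real $\tau$. Put*
$$
\psi_s=\langle Bp,p\rangle+\langle Bq,q\rangle+2s\operatorname{Re}\langle Bp,q\rangle .
$$
*If $\chi$ is smooth and $\chi,\chi'$ are bounded, then for $0\le s<1$,*
$$
\frac{d}{ds}\int\chi(\xi)e^{-\psi_s}\,d\mathrm{vol}_s=-\frac12\int\chi'(\xi)\,|\nabla_s\xi|_s^2\,e^{-\psi_s}\,d\mathrm{vol}_s .
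$$

*Proof.* The form $\psi_s$ is positive definite for $s<1$, so we may differentiate under the integral and integrate by parts. In holomorphic coordinates, the volume density is $\det(g_{j\bar k})$ and the Laplacian is $4g^{j\bar k}\partial_j\partial_{\bar k}$. Since $\partial_sg_{j\bar k}=2\partial_j\partial_{\bar k}\xi$, we have
$$
\partial_s\,d\mathrm{vol}_s=\tfrac12\,\Delta_s\xi\;d\mathrm{vol}_s .
$$

The operator $B\oplus B$ is self-adjoint for the metric at $s$. The ambient gradient of $\psi_s$ is therefore $2(Bp,Bq)$. This vector is tangent to $Y\times Z$, because $i(Bp,Bq)$ is tangent and the tangent spaces are complex. Hence
$$
\langle\nabla_s\psi_s,\nabla_s\xi\rangle_s=4\operatorname{Re}\langle Bp,q\rangle=2\,\partial_s\psi_s .
$$
Integration by parts now gives
$$
\frac12\int\chi e^{-\psi_s}\Delta_s\xi\,d\mathrm{vol}_s
=-\frac12\int\chi'|\nabla_s\xi|_s^2e^{-\psi_s}d\mathrm{vol}_s+\int\chi\,(\partial_s\psi_s)\,e^{-\psi_s}d\mathrm{vol}_s .
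$$
The last term cancels the term obtained by differentiating $e^{-\psi_s}$. ∎

The case $\chi=1$ is the invariance principle of [18, 19]. It has the following consequence.

**Lemma A.2.** *Let $A<I$ be Hermitian, and suppose that $e^{i\tau A}$ preserves $Y$ and $Z$ for all real $\tau$. Write $M_Y(A)=\mathbb E_Y\,e^{\langle Ap,p\rangle}$. Then*
$$
\rho(Y,Z)\,M_{Y+Z}(A)\le M_Y(A)\,M_Z(A).
$$
*In particular, $\rho(Y,Z)\le1$.*

*Proof.* Take $B=I-A$ and $\chi=1$ in Lemma A.1. The integral is constant for $s<1$, and at $s=0$ it is a product of integrals over $Y$ and $Z$. Let $s\to1$, and apply Fatou's lemma and (8). The last assertion is the case $A=0$. ∎

To prove (5), take $B=I$. Choose $\chi$ equal to $0$ on $(-\infty,-h-1]$ and to $1$ on $[-h,\infty)$, with $0\le\chi'\le2$. Define
$$
I(s)=\mathbb E\big[\chi(\xi)\,J_s\,e^{-2s\xi}\big],
$$
where the expectation is under $\gamma_Y\otimes\gamma_Z$. The integrand is at most $e^{2h+2}$, so $I$ is continuous on $[0,1]$. We have $I(0)\ge1-\mathbb P(\xi<-h)$, and (8) gives $I(1)\le\rho(Y,Z)$. By Lemma A.1 and (7),
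$$
|I'(s)|\le2e^{2h+2}\,\mathbb E\big[(|p|^2+|q|^2)\,\mathbf 1_{\xi<-h}\big]\qquad(s<1).
$$
Since $2e^2<15$, it follows that
$$
1-\rho(Y,Z)\le15\,e^{2h}\,\mathbb E\big[(1+|p|^2+|q|^2)\,\mathbf 1_{\xi<-h}\big].
$$
Finally, $|p|^2+|q|^2$ is Gamma distributed with shape $n=\dim Y+\dim Z$. Thus $\mathbb E(1+|p|^2+|q|^2)^2\le(n+2)^2$, and the Cauchy–Schwarz inequality gives (5). ∎

### A.3 Sums of many neurons

**Notation.** We treat two kinds of cones together. Each lies in an orthogonal sum $E=\bigoplus_{k\in K}E_k$, where $E_k$ is a space of tensors of order $k$ with the Euclidean norm and $\max K=r\ge3$.

- **Type (A).** Here $K=\{r\}$ and $u^{[r]}=u_1^{\otimes r_1}\otimes\dots\otimes u_t^{\otimes r_t}$, as in Theorem 4.2.
- **Type (B).** Here $K\subset\{1,\dots,r\}$ and $u^{[k]}=u^{\otimes k}$ with $u\in\mathbb C^d$. We put $t=1$, $d_1=d$ and $\Lambda=1$.

In both cases $E_k$ is the span of the tensors $u^{[k]}$, and
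$$
X=\big\{(z_ku^{[k]})_{k\in K}:z_k\in\mathbb C\big\},\qquad\nu=\min\big(K\cup\{r-1\}\big).
$$
For $p\in E$, write $p_{\rm low}=(p_k)_{k<r}$. This part is zero in type (A).

Put $X_1=X$ and $X_{j+1}=X_j+X$, and define
$$
\rho_m=\prod_{j=1}^{m-1}\rho(X_j,X).
$$
If $\rho_m>0$, then the addition map $X^m\to X_m$ is generically finite. Its degree $\mu_m$ satisfies
$$
\mu_m\deg X_m=\rho_m(\deg X)^m. \tag{9}
$$

**Proposition A.3.** *There are $c>0$ and $d_0$, depending only on $r$ and $\Lambda$, such that $1-e^{-cd}\le\rho_m\le1$ whenever $d\ge d_0$ and $1\le m\le cd^\nu$.*

*Proof.* Throughout, $C$ and $C_1$ denote constants depending only on $r$ and $\Lambda$.

**Step 1: exponential moments.** For a unit vector $\ell\in\mathbb C^{d_i}$, let $A_{i,\ell}$ act on $E$ as the sum, over all tensor slots belonging to $u_i$, of the orthogonal projection onto $\ell$ in that slot. Let $\mathcal A$ consist of these operators and the orthogonal projection $p\mapsto p_{\rm low}$. Every $A\in\mathcal A$ satisfies $0\le A\le rI$. Moreover, $e^{i\tau A}$ preserves $X$ and hence every $X_j$.

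We claim that there is $\lambda\in(0,1/r)$, depending only on $r$ and $\Lambda$, such that
$$
M_X(\lambda A)\le2\qquad(A\in\mathcal A). \tag{10}
$$

The measure $\gamma_X$ is invariant under $\prod_iU(d_i)$. We can therefore write $q\sim\gamma_X$ as $(z_ku^{[k]})_k$, where the $u_i$ are independent uniform unit vectors that are also independent of $z$. Then
$$
\langle A_{i,\ell}q,q\rangle\le r\,|q|^2\,|\langle u_i,\ell\rangle|^2 .
$$
With $(x)_n$ denoting the rising factorial, the $n$-th moment of the right side is
$$
r^n(\dim X)_n\,\frac{n!}{(d_i)_n}\le n!\,(r^2\Lambda)^n ,
$$
because $d_i\le\dim X\le r\Lambda d_i$. This proves (10) for $A_{i,\ell}$ when $\lambda$ is small.

It remains to treat $q_{\rm low}$ in type (B). For $|u|=1$ and $\dot u\perp u$, the metric on $X$ is
$$
\sum_k|\dot z_k|^2+\Big(\sum_kk|z_k|^2\Big)|\dot u|^2 .
$$
The volume of $\mathbb P^{d-1}$ is $\pi^{d-1}/(d-1)!$. Substituting $\tau_k=|z_k|^2$, we obtain for all $\beta_k>0$
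$$
\begin{aligned}
\pi^{-\dim X}\int_Xe^{-\sum\beta_k|q_k|^2}d\mathrm{vol}
&=\int_{\mathbb R_+^K}\frac{(\sum k\tau_k)^{d-1}}{(d-1)!}\,e^{-\sum\beta_k\tau_k}\,d\tau\\
&=\sum_{\sum n_k=d-1}\ \prod_{k\in K}\frac{k^{n_k}}{\beta_k^{\,n_k+1}} .
\end{aligned} \tag{11}
$$
With all $\beta_k=1$ this equals $\deg X$, which is therefore at least $r^{d-1}$. With $\beta_r=1$ and $\beta_k=1-1/(2r)$ for $k<r$, it is at most
$$
r^{d-1}\prod_{k\in K,\ k<r}(\beta_k-k/r)^{-1}\le r^{d-1}(2r)^r .
$$
Thus $\mathbb E\,e^{|q_{\rm low}|^2/(2r)}\le(2r)^r$. Jensen's inequality gives (10) after decreasing $\lambda$.

Repeated use of Lemma A.2 now yields
$$
\rho_j\,M_{X_j}(\lambda A)\le2^j\qquad(A\in\mathcal A). \tag{12}
$$

**Step 2: a fixed tensor in a random direction.** For a tensor $T$ of order $k$ and a partition $\mathcal P$ of its slots, put
$$
\|T\|_{\mathcal P}=\sup\Big|\Big\langle T,\bigotimes_{I\in\mathcal P}v_I\Big\rangle\Big|,
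$$
where $v_I$ ranges over unit tensors in the slots of the block $I$. Latała's inequality [20, Theorem 1] states that, for real $T$, independent standard Gaussian vectors $g_1,\dots,g_k$ and every $n\ge2$,
$$
\big\|\langle T,g_1\otimes\dots\otimes g_k\rangle\big\|_{L^n}\le C_k\sum_{\mathcal P}n^{|\mathcal P|/2}\,\|T\|_{\mathcal P}.
$$
Separating real and imaginary parts gives the same inequality for complex tensors and complex Gaussian vectors, with a different constant.

In the complex case the inequality also holds when some of the vectors are repeated. To see this, divide independent vectors into groups and condition on the mean of each group. The deviations from the means are independent of the means, and their joint law is invariant under multiplication by $e^{i\tau}$. So the conditional expectation of the tensor product is the corresponding product of the means. Jensen's inequality then gives the bound, at the cost of a factor at most $k^{k/2}$.

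A uniform unit vector in $\mathbb C^{d_i}$ is $g/|g|$, and $|g|^2\ge e^{-2}d$ with probability at least $1-e^{-d}$. By Markov's inequality, for fixed $T\in E_k$ and $2\le n\le d$,
$$
|\langle T,u^{[k]}\rangle|^2\le C\sum_{\mathcal P}d^{-k}\,n^{|\mathcal P|}\,\|T\|_{\mathcal P}^2 \tag{13}
$$
with probability at least $1-Ce^{-n}$.

**Step 3: the interaction with a new neuron.** Let $0<\kappa\le1/8$ and put $n=\kappa d$. Assume that
$$
n\ge2,\qquad1\le j\le\kappa^2d^\nu,\qquad\rho_j\ge\tfrac12 .
$$
Let $p\sim\gamma_{X_j}$ and $q\sim\gamma_X$ be independent. The following bounds hold together with probability at least $1-Ce^{-n}$.

1. $|q|^2\le Cd$ and $|p|^2\le Cjd\le C\kappa^2d^r$.
2. $|q_{\rm low}|^2\le C\kappa d$ and $|p_{\rm low}|^2\le C(j+n)\le C\kappa d^\nu$.
3. $\|p_r\|_{\mathcal P}^2\le C(j+d)\le C\kappa d^{r-1}$ whenever $\mathcal P$ has two blocks, one of which is a single slot.
4. $\|p_k\|_{\mathcal P}^2\le Cd^{\,b}$ for all $k$ and $\mathcal P$, where $b$ is the size of the largest block of $\mathcal P$.

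Bound 1 is a Gamma tail estimate, since $\dim X_j\le Cjd$. Bound 2 follows from (10), (12) and Markov's inequality.

For bound 3, contract $p_r$ with a unit vector $\ell$ in the single slot. The squared norm of the result is at most $\langle A_{i,\ell}\,p,p\rangle$. By (12), it exceeds $x$ with probability at most $2^{j+1}e^{-\lambda x}$. A union bound over a $1/2$-net of at most $5^{2d_i}$ vectors $\ell$ gives the first inequality. The second uses $r\ge3$ and $\kappa d\ge2$.

For bound 4, choose a $1/(2r)$-net in the unit sphere of each block. There are at most $\exp(Cd^b)$ tensor products $v$ of net points, and $\|p_k\|_{\mathcal P}\le2\max_v\operatorname{Re}\langle p_k,v\rangle$. Apply (6) to multiples of the projection of $v$ onto $E_k$. This gives $\mathbb P(\operatorname{Re}\langle p_k,v\rangle>x)\le e^{-x^2}$, and a union bound applies.

Now condition on a value of $p$ satisfying these bounds, and apply (13) with $T=p_k$. Since $b\le k-|\mathcal P|+1$, bound 4 shows that the term of any partition $\mathcal P$ is at most
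$$
C\kappa^{|\mathcal P|}d. \tag{14}
$$

For $k=r$, every term is at most $C\kappa^3d$:

- For one block, bound 1 gives $Cd^{-r}\cdot\kappa d\cdot\kappa^2d^r=C\kappa^3d$.
- For two blocks including a single slot, bound 3 gives $Cd^{-r}(\kappa d)^2\kappa d^{r-1}=C\kappa^3d$.
- For two blocks without a single slot, we have $b\le r-2$, and bound 4 gives $C\kappa^2\le C\kappa^3d$.
- For three or more blocks, use (14).

For $k<r$, every term is at most $C\kappa^2d$. For one block this follows from bound 2 and $\nu\le k$. For two or more blocks it is (14).

Combining these estimates with the bounds on $q$, we obtain
$$
|\langle p,q\rangle|\le C\sqrt d\,\sqrt{\kappa^3d}+C\sqrt{\kappa d}\,\sqrt{\kappa^2d}\le C_1\kappa^{3/2}d \tag{15}
$$
with probability at least $1-C_1e^{-\kappa d}$. The constant $C_1$ does not depend on $\kappa$, $j$ or $d$.

**Step 4: induction.** Fix $\kappa\le1/8$ with $2C_1\sqrt\kappa\le1/8$. Apply Theorem 4.3 with $h=C_1\kappa^{3/2}d$. Under the assumptions of Step 3, estimate (15) gives
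$$
1-\rho(X_j,X)\le Cd^r\,e^{\kappa d/8}\,e^{-\kappa d/2}\le e^{-\kappa d/4}
$$
for large $d$. We may also assume that $d^\nu e^{-\kappa d/4}\le e^{-\kappa d/8}\le1/2$. Starting from $\rho_1=1$, induction gives
$$
\rho_m\ge1-(m-1)e^{-\kappa d/4}\ge1-e^{-\kappa d/8}\ge\tfrac12
$$
for all $m\le\kappa^2d^\nu$. The last inequality supplies the assumption needed at the next step. The upper bound $\rho_m\le1$ follows from Lemma A.2. The proposition holds with $c=\kappa^2$. ∎

### A.4 Proof of Theorem 4.1

Let $\Phi(\theta)=f(\cdot\,;\theta)$. Take $K=\{r,r-1,\nu\}$ for a general activation and $K=\{r,r-1\}$ for a pure power. Let $X$ be the corresponding cone of type (B). Its exponent $\nu$ agrees with the one in Section 2.

**One neuron.** For a general activation, the homogeneous parts of $a\sigma(w\cdot x+b)$ with degrees in $K$ are
$$
a\,w^{\otimes r},\qquad rab\,w^{\otimes(r-1)},\qquad a\Big(\tbinom r\nu b^{r-\nu}+\gamma\Big)w^{\otimes\nu}.
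$$
They equal a generic point $(z_ku^{\otimes k})_k$ of $X$ precisely when, for some $\eta\ne0$,
$$
w=\eta u,\qquad a=z_r\eta^{-r},\qquad b=\eta\beta,\qquad\gamma\eta^{\nu-r}=\frac{z_\nu}{z_r}-\tbinom r\nu\beta^{r-\nu},
$$
where $\beta=z_{r-1}/(rz_r)$. So the parameters of one neuron map dominantly to $X$ with degree $D=r-\nu$. By (11),
$$
D\deg X=r^{d+1}\sum_{i+j\le d-1}\frac1r\Big(1-\frac1r\Big)^i\Big(1-\frac\nu r\Big)\Big(\frac\nu r\Big)^j .
$$
The sum is the probability that two independent geometric variables have sum less than $d$. Hence
$$
D\deg X\ge r^{d+1}\big(1-2(1-1/r)^{d/2}\big). \tag{16}
$$
For a pure power, the equations are $w=\eta u$, $\eta^r=z_r$ and $b=\eta\beta$. Then $D=r$ and $\deg X=r^d-(r-1)^d$, so (16) holds again.

**The whole network.** Let $\Pi$ retain the constant term of a polynomial and its homogeneous parts with degrees in $K$. The output bias makes the constant term arbitrary. By Proposition A.3, $\Pi\Phi$ is therefore a dominant map to $\mathbb C\times X_m$ of degree $D^m\mu_m$. The definition of $\delta$, together with (3) and (9), gives
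$$
\delta(\Phi)\ge\delta(\Pi\Phi)=\rho_m(D\deg X)^m .
$$
Since $m\le d^{r-1}$, Proposition A.3 and (16) show that
$$
\delta(\Phi)\ge(1-e^{-cd})\,r^{m(d+1)}
$$
after decreasing $c$ and increasing $d_0$. In particular, the cone $Y=\overline{\Phi(\mathbb C^N)}$ has dimension $N$.

**Evaluation at the samples.** Point evaluations are special linear functionals, so we must check that they attain $\delta(\Phi)$. Choose $x_1,\dots,x_N$ successively. At step $i$, pick a nonzero polynomial in each positive-dimensional component of
$$
\{\varphi\in Y:\varphi(x_1)=\dots=\varphi(x_{i-1})=0\},
$$
and choose $x_i$ at which none of these polynomials vanishes. The dimension drops at each step. After $N$ steps only the zero polynomial remains, and this property is Zariski open in $(x_1,\dots,x_N)$.

For such inputs, evaluation is a finite map $Y\to\mathbb C^N$ of degree $\deg Y$. For generic labels, (2) consequently has exactly $\delta(\Phi)$ solutions, all nonsingular. The set of samples with this property is constructible and dense, so it contains a nonempty Zariski open set. This proves the lower bound on $S$. The upper bound was shown in Section 3.

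For almost every $\omega$, exactly $S$ of the $r^{m(d+1)}$ paths of (4) converge, one to each solution. Step 1 of Algorithm 1 selects a path uniformly, which proves the remaining assertions. ∎

### A.5 Proof of Theorem 4.2

Let $X$ be the cone over $\mathbb X$, which is of type (A). Decrease $c$ so that Proposition A.3 applies to both $m$ and $m+1$. Then $\dim X_{m+1}=(m+1)\dim X$.

We use the following theorem of Massarenti and Mella [8]. Let $\mathbb X\subset\mathbb P^M$ be irreducible and nondegenerate of dimension $n$, with generically finite Gauss map. If $\operatorname{Sec}_{m+1}\mathbb X$ has dimension $(m+1)n+m\le M$, then a general point of $\operatorname{Sec}_m\mathbb X$ lies in the span of a unique set of $m$ points of $\mathbb X$.

Our variety is smooth and not linear, so its Gauss map is finite [22]. The theorem gives $\mu_m=m!$. By (9),
$$
\deg\operatorname{Sec}_m\mathbb X=\rho_m\,\frac{(\deg\mathbb X)^m}{m!},
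$$
and Proposition A.3 completes the proof. ∎
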